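# Subsymmetric convex constraints: corners, curvature, and self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract** Subsymmetric sets were introduced for the analysis of gradient projections with the superrelaxation steplength, but only a few examples are known. We determine which sets defined by separable differentiable convex constraints with nonvanishing boundary gradients are subsymmetric. The property forces the boundary of each block to have locally Lipschitz second derivatives, and it is then equivalent to an explicit bound on the third derivatives. We also characterize all subsymmetric planar sets and polyhedra. Our main result concerns closed convex sets with nonempty interior in dimension at least two. Such a set is subsymmetric for every scalar product if and only if its boundary has the above regularity and satisfies a self-concordance inequality. This class contains all ellipsoids and the small sublevel sets of nondegenerate self-concordant functions that attain their minimum. Each of its bounded members lies between two concentric homothetic ellipsoids with ratio 34, whatever the dimension. Its only unbounded members without lines are the elliptic paraboloids.

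## 1 Introduction

Consider the problem
$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $\Omega$ is a nonempty closed convex set with the Euclidean projection $P=P_\Omega$. In contact problems with Tresca friction the constraints are separable:
$$\Omega=\Omega_1\times\dots\times\Omega_s,\qquad \Omega_i=\{x_i\in\mathbb R^{\ell_i}:h_i(x_i)\le0\}, \tag{2}$$
where $h_i$ is convex and differentiable, and $\nabla h_i\neq0$ wherever $h_i=0$.

Dostál and Kozubek [8] proved the R-linear convergence of their MPGP algorithm with steplengths in $(\|A\|^{-1},2\|A\|^{-1})$ under the assumption that $\Omega$ is *subsymmetric*. This means that
$$\|P(y+\tau g)-y\|\ge\|P(y-\tau g)-y\|,\qquad g=x-y, \tag{3}$$
for all $x\in\Omega$, $y\in\mathbb R^n$, and $\tau\in[0,1]$. We ask which sets have this property, and which of them keep it when a preconditioner changes the scalar product.

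The condition goes back to Dostál's estimate for bound constraints [7]. Bouchala, Dostál, and Vodstrčil [4] isolated it and verified it for separable spherical constraints, and Bouchala et al. [3] added ellipses. It is known to fail for some convex sets, but we are not aware of any characterization. Taylor, Hendrickx, and Glineur [15] later found the exact contraction factor of the gradient projection for arbitrary convex sets, so the convergence rate itself no longer requires (3).

However, (3) also expresses a property of problem (1) that is independent of any algorithm. Let $A^{-1}b\in\Omega$, and let $\widehat x(t)$ solve (1) with the load $b+tc$. It follows from Lemma 1 below that $\Omega$ is subsymmetric for the scalar product defined by $A$ exactly when all such response curves $c^T\widehat x(t)$, $t\ge0$, are concave. Our second question thus asks for which feasible sets every strictly convex quadratic program responds to a growing load with diminishing returns.

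We give three groups of results.

First, we characterize the subsymmetric sets of the form (2), as well as all subsymmetric planar sets and polyhedra. No regularity beyond (2) is assumed, since we prove that (3) itself makes the boundary $C^{2,1}$ near every point with a unique tangent hyperplane.

Second, we show that subsymmetry for every scalar product is equivalent to a boundary version of the self-concordance of Nesterov and Nemirovskii [14]. In particular, it holds for ellipsoids in every dimension.

Third, we prove that a convex body with the latter property need not be an ellipsoid, but differs from one by a factor of at most 34. No such bound holds for a single scalar product: the regular simplex is subsymmetric and requires the factor $n$.

Section 2 fixes the notation, and Section 3 reduces (3) to concavity. Sections 4 and 5 treat a fixed scalar product, and Sections 6 and 7 treat all scalar products at once. Particular constraints are examined in Section 8, and the limits of the results in Section 9.

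## 2 Notations and preliminaries

The function
$$\psi(y)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}^2(y,\Omega)=y^TP(y)-\tfrac12\|P(y)\|^2$$
is convex and $\nabla\psi=P$. Its Hessian $H$ exists almost everywhere and satisfies $0\preceq H\preceq I$. For given $x,u\in\mathbb R^n$, we put
$$q(t)=u^TP(x+tu)=\frac{d}{dt}\psi(x+tu)=u^T(x+tu)-\frac12\frac d{dt}\operatorname{dist}^2(x+tu,\Omega). \tag{4}$$
The inequality $\|P(y)-P(y')\|^2\le(y-y')^T(P(y)-P(y'))$ gives
$$0\le q'\le\|u\|^2\ \text{ a.e.},\qquad q(t)=q(t')\ \Rightarrow\ P(x+tu)=P(x+t'u). \tag{5}$$

The tangent and normal cones of $\Omega$ at $p$ are denoted by $T(p)$ and $N(p)$. A boundary point is *smooth* if $N(p)$ is a ray, and it is a *vertex* if $N(p)$ has nonempty interior.

We say that $\partial\Omega$ is $C^{2,1}$ near $p$ if, in a neighborhood of $p$, $\Omega=\{h\le0\}$ for a *defining function* $h$ with $\nabla h\ne0$ and a Lipschitz Hessian. We then write
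$$a=\nabla h(p),\qquad B=\nabla^2h(p),$$
and call $v$ *tangent* if $a^Tv=0$. The convexity of $\Omega$ gives $v^TBv\ge0$ for tangent $v$.

The point $p$ is *regular* for $h$ if the restriction of $\nabla^2h$ to $\partial\Omega$ is differentiable at $p$. Almost every boundary point in the neighborhood is regular by Rademacher's theorem. At a regular point we put $h'''[v]=v^T(\partial_v\nabla^2h)v$ for tangent $v$. For $h\in C^3$ this is the usual third directional derivative.

For a symmetric positive definite $M$, we call $\Omega$ *$M$-subsymmetric* if (3) holds for the norm and the projection defined by $M$. We call $\Omega$ *universally subsymmetric* if this is true for every $M$. The latter property is invariant under invertible affine maps.

## 3 Concavity along the projected-gradient path

The following lemma is the basis of all our arguments.

**Lemma 1** *The set $\Omega$ is subsymmetric if and only if $q$ is concave on $[0,\infty)$ for all $x\in\Omega$ and $u\in\mathbb R^n$.*

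*Proof* Let $y=x+t_0u$ with $t_0>0$, and put $\sigma=\tau t_0$, so that $y\pm\tau g=x+(t_0\mp\sigma)u$. We have
$$E(t):=\tfrac12\|P(x+tu)-y\|^2=(t-t_0)q(t)-\psi(x+tu)+\tfrac12\|y\|^2,$$
and hence
$$E(t_0-\sigma)-E(t_0+\sigma)=\int_{t_0-\sigma}^{t_0+\sigma}q(t)\,dt-\sigma\big(q(t_0-\sigma)+q(t_0+\sigma)\big).$$
Thus (3) says that the trapezoidal rule does not overestimate the integral of $q$ over any interval in $[0,\infty)$. This holds for concave $q$. If the continuous function $q$ is not concave, it falls below one of its chords. The rule then overestimates the integral over a maximal subinterval on which $q$ lies below this chord. ∎

**Lemma 2** *An orthogonal product is subsymmetric if and only if all its factors are. Every tangent cone of a subsymmetric set is subsymmetric.*

*Proof* For a product, $q$ is the sum of the functions associated with the factors, and $u$ can be supported in one factor.

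The sets $\Omega^k=k(\Omega-p)$ are subsymmetric and increasing, and their union is dense in $T(p)$. Thus $P_{\Omega^k}\to P_{T(p)}$ pointwise. Concavity passes to the limit for $x$ in the union, and then to all $x\in T(p)$ by continuity. ∎

In particular, we can work in the affine hull of $\Omega$ and examine the blocks of (2) one at a time. Closed intervals are subsymmetric by Lemma 1. **From now on, $\Omega$ has nonempty interior and $n\ge2$.**

**Lemma 3** *Let $\Omega$ be subsymmetric.*

*(i) Let $p\in\Omega$, let $L$ be the largest subspace contained in $T(p)$, and let $K=T(p)\cap L^\perp$. Then $v^Tv'\ge0$ for all $v,v'\in K$.*

*(ii) If $F$ is a face of $\Omega$ of dimension $n-1$, then the orthogonal projection of $\Omega$ to the hyperplane of $F$ equals $F$. The outer normals $\nu,\nu'$ of two distinct such faces satisfy $\nu^T\nu'\le0$.*

*Proof* (i) By Lemma 2, $K$ is subsymmetric in $L^\perp$. It is pointed, so its polar $K^\circ$ in $L^\perp$ has an interior point $y$. For $v\in K$ and $u=y-v$, the function $u^TP_K(v+tu)$ vanishes near $t=1$. Being concave and nondecreasing, it vanishes for all $t\ge1$. By (5), $v+tu\in K^\circ$ for $t\ge1$, so $y-v\in K^\circ$. Replacing $y$ by $\varepsilon y$ and letting $\varepsilon\to0$, we get $-v\in K^\circ$.

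(ii) Let $\|\nu\|=1$, let $p$ be in the relative interior of $F$, and let $x\in\Omega$, $r>0$, and $u=p+r\nu-x$. The function
$$D(t)=\operatorname{dist}^2(x+tu,\Omega)-\big(\nu^T(x+tu-p)\big)^2$$
vanishes near $t=1$, and $D'$ is convex by (4). Therefore $D'\ge0$, and $D\le0$ on $[0,1]$. It follows that the ray meets the hyperplane of $F$ at a point of $\Omega$.

As $r\to\infty$, this point tends to $x+\delta\nu$, where $\delta=\nu^T(p-x)$. Hence $x+\delta\nu\in F$. If $x$ is in the relative interior of the second face, then $\delta>0$, and $x+\delta\nu\in\Omega$ implies $\nu^T\nu'\le0$. ∎

## 4 Spherical and linear constraints

For intersections of balls and half-spaces, only the angles matter. The monotonicity argument below is familiar from parametric linear complementarity; see Cottle [5]. A related monotonicity property of polytopes was characterized by González-Sanz, Nutz, and Riveros Valdevenito [10].

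**Theorem 1** *Let $\Omega=\{z:h_j(z)\le0,\ j=1,\dots,m\}$ be an intersection of balls and half-spaces, where $\nabla^2h_j=k_jI$ and $k_j\ge0$. Assume either that the active gradients are linearly independent at each point of $\Omega$, or that all $h_j$ are affine and none is redundant. Then $\Omega$ is subsymmetric if and only if*
$$\nabla h_i(p)^T\nabla h_j(p)\le0\quad\text{whenever } p\in\Omega,\ i\ne j,\ h_i(p)=h_j(p)=0. \tag{6}$$

*Proof* Under either assumption, each constraint active at $p$ defines its own facet of $T(p)$. Thus (6) is necessary by Lemmas 2 and 3(ii).

Assume (6). The active gradients lie in an open half-space and have pairwise nonpositive scalar products, so they are linearly independent. For $x\in\Omega$ and $p=p(t)=P(x+tu)$, we have
$$x+tu=p+\sum_j\lambda_ja_j,\qquad a_j=\nabla h_j(p),$$
with unique multipliers $\lambda_j(t)\ge0$, which are continuous and semialgebraic. Finitely many breakpoints therefore divide $(0,\infty)$ into open intervals on which $p$ and $\lambda$ are smooth and $\mathcal J=\{j:\lambda_j>0\}$ is constant.

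On such an interval, put $\Lambda=\sum_jk_j\lambda_j$ and differentiate to get
$$u=(1+\Lambda)\dot p+\sum_{j\in\mathcal J}\dot\lambda_ja_j,\qquad a_j^T\dot p=0\quad(j\in\mathcal J).$$
If $G$ is the Gram matrix of $a_j$, $j\in\mathcal J$, then
$$G(t\dot\lambda_{\mathcal J}-\lambda_{\mathcal J})=\big(a_j^T(p-x)\big)_{j\in\mathcal J}\ge0 .$$
The matrix $G$ is positive definite with nonpositive off-diagonal entries, so $G^{-1}$ has nonnegative entries. Hence $\dot\lambda_{\mathcal J}>0$. Thus all multipliers are nondecreasing and $\mathcal J$ can only grow.

A second differentiation gives $(1+\Lambda)\dot p^T\ddot p=-2\dot\Lambda\|\dot p\|^2$ and $a_j^T\ddot p=-k_j\|\dot p\|^2$. Consequently,
$$q'=\frac{\|\Pi_{\mathcal J}u\|^2}{1+\Lambda},\qquad q''=u^T\ddot p=-3\dot\Lambda\|\dot p\|^2\le0,$$
where $\Pi_{\mathcal J}$ projects to the orthogonal complement of $\{a_j:j\in\mathcal J\}$. Since $\mathcal J$ grows, $q'$ cannot jump upward at a breakpoint. Therefore $q$ is concave. ∎

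Coxeter [6] proved that a polytope without obtuse dihedral angles is an orthogonal product of simplices. Thus the subsymmetric polytopes are exactly the orthogonal products of simplices without obtuse dihedral angles.

## 5 Curved boundaries

We first show that subsymmetry creates regularity. The idea is that Lemma 1 bounds the third derivatives of $\psi$ from one side, while those involving the normal direction can be computed exactly. The last step of the proof follows Fitzpatrick and Phelps [9].

**Lemma 4** *If $\Omega$ is subsymmetric, then $\partial\Omega$ is $C^{2,1}$ near each smooth point $p_0$.*

*Proof* We work in $\mathbb R^n\setminus\Omega$. Let $\mathcal T$ be the symmetric tensor of the third distributional derivatives of $\psi$, and write $\mathcal T[e]=\mathcal T(e,e,e)$. In polar coordinates $y=x+tu$ about $x\in\Omega$, we have $\mathcal T[y-x]=t^3\partial_t^3\psi$. By Lemma 1,
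$$\mathcal T[y-x]\le0, \tag{7}$$
so this distribution is a Radon measure.

For fixed $y$, the tensors $(y-x)^{\otimes3}$, $x\in\Omega$, span all symmetric tensors of order three, because $\Omega$ has interior points. A basis chosen among them remains a basis for nearby $y$. Thus each entry of $\mathcal T$ is locally a combination of the measures (7) with smooth coefficients, and $H$ has locally bounded variation.

Write $\mathcal T=\Theta|\mathcal T|$. For $|\mathcal T|$-almost every $y$, we have $\Theta(y)[y-x]\le0$ for all $x$ in a countable dense subset of $\Omega$, and hence for all $x\in\Omega$. So (7) remains valid if $x=x(y)\in\Omega$ depends continuously on $y$.

Put $w(y)=y-P(y)$. Since $P$ is constant on normal rays, $Hw=0$ almost everywhere. The field $w$ is Lipschitz with the derivative $I-H$. The product rule for a Lipschitz function and a function of bounded variation [1, Section 3.1] gives
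$$\mathcal T(w,e,e')=-e^T(H-H^2)e'$$
for continuous fields $e,e'$. The right-hand side vanishes for $e=w$. Hence, for constant $e\in\mathbb R^n$ and $\sigma\in\mathbb R$,
$$\mathcal T[e+\sigma w]=\partial_e^3\psi-3\sigma\,e^T(H-H^2)e. \tag{8}$$

Let $\nu$ be the outer unit normal at $p_0$, and let $y_0=p_0+\nu$. Since $p_0$ is smooth, $y_0-\sigma\nu$ is an interior point of $\Omega$ for some $\sigma>1$. We can therefore choose $\rho>0$ and a small ball $V$ about $y_0$ such that
$$x(y)=y-\sigma w(y)-e\in\Omega\quad\text{for } y\in V,\ \|e\|=\rho .$$
Applying (7) and (8) to $e$ and to $-e$, we get
$$|\partial_e^3\psi|\le3\sigma\,e^THe\le3\sigma\rho^2\quad\text{on }V. \tag{9}$$
By polarization, all third derivatives of $\psi$ are bounded on $V$. Thus $H$ is Lipschitz there.

Inequality (9) and Gronwall's lemma give
$$e^TH(y+te)e\le\exp(3\sigma|t|)\,e^TH(y)e$$
on almost every segment in $V$ parallel to $e$, and by continuity on every such segment. Suppose that $e\perp\nu$, $\|e\|=\rho$, and $e^TH(y_0)e=0$. Then $e^TP(y_0+te)$ is constant for small $|t|$, so $P(y_0+te)=p_0$ by (5). This means that $\nu+te\in N(p_0)$, which contradicts smoothness. Thus $H(y_0)$ is positive definite on $\nu^\perp$.

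Near $p_0$, the set $\Omega$ consists of the points $p_0+z-\zeta\nu$ with $z\perp\nu$ and $\zeta\ge F(z)$, where $F$ is convex. The map sending $e\in\nu^\perp$ to the $z$-coordinate of $P(y_0+e)$ is $C^{1,1}$ near zero and has a nonsingular derivative there. Its local inverse $e(z)$ is also $C^{1,1}$. The normals $w(y_0+e(z))$ then provide a $C^{1,1}$ selection of the subgradients of $F$. Hence $F\in C^{2,1}$ near zero. ∎

Next we compute $q''$ in terms of the boundary.

**Lemma 5** *Let $h$ be a defining function near $p\in\partial\Omega$, and let $y=p+\lambda a$ with $\lambda>0$. Then $P$ is $C^{1,1}$ near $y$, and each $x\in\mathbb R^n$ has a unique representation*
$$x=p+v+\lambda(Bv-\theta a),\qquad a^Tv=0,\quad\theta\in\mathbb R. \tag{10}$$
*If $p$ is regular and $u=y-x$, then*
$$q''(1)=\lambda\big(h'''[v]-3(1+\theta)\,v^TBv\big). \tag{11}$$

*Proof* The Jacobian of the system $p+\lambda\nabla h(p)=y$, $h(p)=0$ is nonsingular, because $I+\lambda B$ is positive definite on the tangent space. This proves (10). By the inverse function theorem, $p=P(y)$ and $\lambda$ are $C^{1,1}$ functions of $y$.

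Along the ray $x+tu$, we have
$$u=(I+\lambda B)\dot p+\dot\lambda a,\qquad a^T\dot p=0 .$$
Comparison with (10) at $t=1$ gives $v=-\dot p$ and $\dot\lambda=\lambda(1+\theta)$. At a regular point the coefficients of this nonsingular linear system are differentiable in $t$, so
$$0=(I+\lambda B)\ddot p+2\dot\lambda B\dot p+\lambda\dot B\dot p+\ddot\lambda a,\qquad a^T\ddot p=-\dot p^TB\dot p .$$
Thus
$$q''(1)=\dot p^T(I+\lambda B)\ddot p+\dot\lambda a^T\ddot p=-3\dot\lambda\,\dot p^TB\dot p-\lambda h'''[\dot p],$$
which is (11). ∎

By (11), the conditions below do not depend on the defining function, provided that $p$ is regular for it. The next theorem applies to every block of (2) with $\ell_i\ge2$ and to every planar set.

**Theorem 2** *Let each boundary point of $\Omega$ be either smooth or a vertex. Then $\Omega$ is subsymmetric if and only if the following conditions hold:*

*(i) $(x-p)^T(x'-p)\ge0$ for each vertex $p$ and all $x,x'\in\Omega$.*

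*(ii) $\partial\Omega$ is $C^{2,1}$ near each smooth point.*

*(iii) At almost every smooth point $p$,*
$$h'''[v]\le3(1+\theta)\,v^TBv \tag{12}$$
*for all tangent $v$, $\lambda>0$, and $\theta\in\mathbb R$ such that $p+v+\lambda(Bv-\theta a)\in\Omega$.*

*In this case, (iii) holds at every regular point.*

*Proof* Necessity and the last statement follow from Lemmas 1, 3(i), 4, and 5.

Assume (i)–(iii). The set $U$ of all $y\notin\Omega$ whose projection is a smooth point is open, and $P$ is locally $C^{1,1}$ on $U$. The points of $U$ that project to the exceptional set in (iii) form a null set $Z$, since $(p,\lambda)\mapsto p+\lambda\nabla h(p)$ is locally Lipschitz.

Fix $x\in\Omega$. For almost every $u$, the ray $x+tu$ meets $Z$ in a set of linear measure zero. For such $u$, (11) and (12) show that $q$ is concave on each interval on which the ray lies in $U$.

Suppose that $x+t_1u\in p+N(p)$ for a vertex $p$ and some $t_1>0$. Condition (i) says that $p-x\in N(p)$. Hence $u\in N(p)$, and the ray stays in $p+N(p)$ for all $t\ge t_1$.

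The ray therefore has at most three consecutive parts. It lies first in $\Omega$, where $q'=\|u\|^2$, then in $U$, where $q'$ is nonincreasing, and finally in some $p+N(p)$, where $q'=0$. By (5), $q$ is concave on $[0,\infty)$. Continuity extends this to every $u$. ∎

In the plane the criterion is particularly simple. Parametrize the boundary by arclength, and denote by $\tau$, $\nu$, and $\kappa$ its unit tangent, outer unit normal, and curvature at $p$. For $x\in\Omega$, put
$$\xi=\tau^T(x-p),\qquad\eta=\nu^T(p-x)\ge0. \tag{13}$$

**Corollary 1** *A closed convex set $\Omega\subseteq\mathbb R^2$ with nonempty interior is subsymmetric if and only if it has no obtuse corner, its boundary is $C^{2,1}$ near all smooth points, and, at almost every smooth point,*
$$\kappa'\xi\le3\kappa\big(1+\sqrt{\kappa\eta}\,\big)^2\quad\text{for all }x\in\Omega. \tag{14}$$

*Proof* Describe the boundary as a graph over the tangent at $p$, so that $a=\nu$, $B=\kappa\tau\tau^T$, and $h'''[\tau]=\kappa'$. Then (10) gives $v=\xi\tau/(1+\lambda\kappa)$ and $\theta=\eta/\lambda$. Inequality (12) becomes $\kappa'\xi\le3\kappa(1+\eta/\lambda)(1+\lambda\kappa)$. It remains to take the infimum over $\lambda>0$. ∎

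Near a smooth point, (14) can be used with $\xi$ of either sign and bounded away from zero. This gives $|\kappa'|\le C\kappa$ locally. Thus each smooth boundary arc of a subsymmetric planar set is either straight or positively curved throughout.

## 6 Subsymmetry for every scalar product

We can now prove the main characterization, in which nothing is assumed about the boundary. The *gauge* of $\Omega$ with respect to an interior point $x$ is
$$\gamma_x(z)=\inf\{t>0:x+(z-x)/t\in\Omega\}.$$

**Theorem 3** *For a closed convex set $\Omega\subseteq\mathbb R^n$, $n\ge2$, with nonempty interior, the following statements are equivalent:*

*(i) $\Omega$ is universally subsymmetric.*

*(ii) $\partial\Omega$ is locally $C^{2,1}$ and, for almost every $p\in\partial\Omega$, all tangent $v$, and all $x\in\Omega$,*
$$\big|\,d\,h'''[v]+3\,(v^TBv)\,v^TB(x-p)\big|\le6\sqrt d\,(v^TBv)^{3/2},\qquad d=a^T(p-x). \tag{15}$$

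*(iii) $\partial\Omega$ is locally $C^{2,1}$ and, for each interior point $x$, almost every $p\in\partial\Omega$, and all tangent $v$,*
$$\big|\gamma_x'''[v]\big|\le6\,\big(v^T\nabla^2\gamma_x(p)\,v\big)^{3/2}. \tag{16}$$

*Proof* Assume (i). If a boundary point is not smooth, the cone $K$ of Lemma 3(i) contains two independent vectors $v,v'$. There is a scalar product in which $L$ and $L^\perp$ remain orthogonal and $v,v'$ form an obtuse angle. This contradicts Lemma 3(i). Hence all boundary points are smooth, and $\partial\Omega$ is locally $C^{2,1}$ by Lemma 4. We may therefore assume this regularity throughout.

Apply Theorem 2 in the variables $M^{1/2}x$. It shows that $M$-subsymmetry amounts to (12) whenever
$$x=p+v+\lambda M^{-1}(Bv-\theta a)\in\Omega. \tag{17}$$
This condition is necessary at every regular point and sufficient if it holds almost everywhere. It is enough to test interior points $x$, because $(v,\theta)$ depends continuously on $x$.

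Fix a regular $p$, an interior $x$, and a tangent $v$, and put $\beta=v^TBv$. Then $d>0$. A symmetric positive definite matrix mapping $z$ to $z'$ exists if $z^Tz'>0$ and does not exist if $z^Tz'<0$. In our case,
$$(x-p-v)^T(Bv-\theta a)=d\,(\theta-\theta_0),\qquad\theta_0=\frac{\beta-v^TB(x-p)}{d}.$$
As $M$ varies, (17) thus admits every $\theta>\theta_0$ and no $\theta<\theta_0$. Since $\beta\ge0$, all the inequalities (12) together are equivalent to the one with $\theta=\theta_0$, that is, to
$$J(v):=d\,h'''[v]+3\beta\,v^TB(x-p)\le3d\beta+3\beta^2 .$$
The form $J$ is cubic. The last inequality therefore holds for all the vectors $\pm tv$, $t>0$, exactly when
$$|J(v)|\le\inf_{t>0}\big(3d\beta/t+3t\beta^2\big)=6\sqrt d\,\beta^{3/2}.$$
This inequality extends to $x\in\partial\Omega$ by continuity, so (i) and (ii) are equivalent.

For fixed $p$ and interior $x$, the argument also shows that (15) holds for all tangent $v$ exactly when the quantity (11) is nonpositive for all $M$ and $\lambda$. This condition does not involve $h$. By the implicit function theorem, $h=\gamma_x-1$ is a defining function near each boundary point. Its homogeneity gives $d=1$ and $B(x-p)=0$, so (15) becomes (16). Hence (ii) implies (iii). For the converse, use (iii) for a countable dense set of interior points, together with the continuity of (15) in $x$. ∎

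The class just described is closed under the addition of linear equality constraints.

**Lemma 6** *If $\Omega$ is universally subsymmetric and the affine space $S=\{z:Cz=c\}$ meets $\Omega$, then $\Omega\cap S$ is universally subsymmetric in $S$.*

*Proof* Let $x\in\Omega\cap S$, $Cu=0$, $y=x+tu$, and $M_\varrho=M+\varrho C^TC$. The $M_\varrho$-projection of $y$ to $\Omega$ minimizes $\|z-y\|_M^2+\varrho\|Cz-c\|^2$ over $\Omega$. As $\varrho\to\infty$, it converges to the $M$-projection of $y$ to $\Omega\cap S$. Since $u^TM_\varrho=u^TM$, the function $q$ of the section is a pointwise limit of concave functions. ∎

## 7 Bound on the distance to an ellipsoid

We now integrate (15) along planar sections. The quantity $W^{2/3}$ used below is Blaschke's affine distance [2]. Other links between self-concordance and affine differential geometry were developed by Hildebrand [12].

**Theorem 4** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be universally subsymmetric, have nonempty interior, and contain no line.*

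*(i) If $\Omega$ is bounded, then there are a point $c$ and an ellipsoid $E$ centered at the origin such that*
$$c+E\subseteq\Omega\subseteq c+34E .$$

*(ii) If $\Omega$ is unbounded, then it is an invertible affine image of $\{(z,\zeta)\in\mathbb R^{n-1}\times\mathbb R:\zeta\ge\|z\|^2\}$.*

*Proof* Let $K$ be a planar section through an interior point of $\Omega$. By Lemma 6 and Theorem 3, its boundary is locally $C^{2,1}$. In the notation (13), inequality (15) reads
$$|\eta\kappa'+3\kappa^2\xi|\le6\,\eta^{1/2}\kappa^{3/2},\qquad x\in K. \tag{18}$$
For interior $x$ this gives $|\kappa'|\le C\kappa$ locally. As $\partial K$ is connected and is not a line, $\kappa>0$ everywhere.

Fix $x\in K$ and put $W=\eta^{3/2}\kappa^{-1/2}$. Since $\eta'=-\kappa\xi$, inequality (18) yields
$$|W'|=\tfrac12\eta^{1/2}\kappa^{-3/2}\,|\eta\kappa'+3\kappa^2\xi|\le3\eta\quad\text{a.e.} \tag{19}$$
The integral of $\eta/2$ along an arc is the area swept by the segment from $x$ to the moving point. Thus $W$ changes by at most six times the swept area.

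(i) Choose affine coordinates $(z,\zeta)$ so that $0\le\zeta\le1$ on $\Omega$ and the points $p_0=(0,0)$ and $p_1=(0,1)$ belong to $\Omega$. Since $p_0$ is smooth, the open segment between them lies in the interior of $\Omega$.

Near $p_0$, the boundary is a graph $\zeta=F(z)$ with $\nabla F(0)=0$. The sections through $p_0$ and $p_1$ have positive curvature, so $\nabla^2F(0)$ is positive definite. After a linear change of $z$, we have $\nabla^2F(0)=I$. Each such section $K$ then has $\kappa=1$ at $p_0$.

Apply (18) at regular points tending to $p_0$ along which the bounded function $\kappa'$ has a limit $m$. We get
$$|\eta m+3\xi|\le6\sqrt\eta\quad\text{for all }x\in K,$$
where now $\eta=\zeta$ and $|\xi|=\|z\|$. The choice $x=p_1$ gives $|m|\le6$. Hence
$$\|z\|\le2\sqrt\zeta+2\zeta\le4\quad\text{on }\Omega. \tag{20}$$

Next use (19) with $x=p_1$. Then $W(p_0)=1$ and $W(p_1)=0$, so the part of $K$ on either side of the segment $p_0p_1$ has area at least $1/6$. The width of this part is a concave function of $\zeta\in[0,1]$. Its value at $1/2$ is at least its integral, and hence at least $1/6$. As the section was arbitrary, convexity gives
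$$\{(z,\zeta):6\|z\|+2|\zeta-\tfrac12|\le1\}\subseteq\Omega .$$

Put $c=(0,\tfrac12)$ and $E=\{(z,\zeta):72\|z\|^2+8\zeta^2\le1\}$. Then $c+E\subseteq\Omega$ by the Cauchy–Schwarz inequality. By (20), every point of $\Omega$ satisfies
$$72\|z\|^2+8(\zeta-\tfrac12)^2\le1154<34^2,$$
which proves the second inclusion.

(ii) Choose the coordinates so that $(0,1)$ is a recession direction of $\Omega$, and let $K$ be a section parallel to it through an interior point. Since $\kappa>0$, the boundary of $K$ contains no ray. Thus $K$ is the epigraph of a locally $C^{2,1}$ function $F$ on an open interval.

Use (15) with $h=F(z)-\zeta$ and $x=p+(0,d)$. It gives $\sqrt d\,|F'''|\le6(F'')^{3/2}$ for all $d>0$, so $F'''=0$ almost everywhere. Hence $F$ is a strictly convex quadratic function. Its interval of definition is $\mathbb R$, since $K$ is closed.

It follows that $\Omega$ is the epigraph of a $C^2$ function on $\mathbb R^{n-1}$ that is strictly convex and quadratic on every line. Such a function equals its second order Taylor polynomial at the origin, and its Hessian is positive definite. ∎

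If $\Omega$ contains lines, it is the sum of a subspace and a section without lines, which is universally subsymmetric by Lemma 6.

## 8 Applications

We begin with two families that satisfy (15). Recall that a closed convex $C^3$ function $\phi$ with an open domain is *standard self-concordant* if $|\phi'''[v]|\le2(v^T\nabla^2\phi\,v)^{3/2}$ everywhere.

**Corollary 2** *The following sets are universally subsymmetric:*

*(i) $\{h\le0\}$, where $h$ is convex, quadratic, and negative somewhere.*

*(ii) $\{\phi\le\min\phi+\varepsilon\}$ for $0<\varepsilon\le1/84$, where $\phi$ is standard self-concordant, has positive definite Hessians, and attains its minimum.*

*Proof* Let $p\in\partial\Omega$, $x\in\Omega$, $\beta=v^TBv$, and $t=\big((x-p)^TB(x-p)\big)^{1/2}$.

(i) We have $0\ge h(x)=-d+t^2/2$ and $h'''=0$. Hence the left-hand side of (15) is at most $3t\beta^{3/2}\le3\sqrt2\sqrt d\,\beta^{3/2}$.

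(ii) Take $h=\phi-\min\phi-\varepsilon$, and put $\delta=(a^TB^{-1}a)^{1/2}$ and $\omega(t)=t-\ln(1+t)$. The standard estimates [13, Section 4.1]
$$\phi(x)\ge\phi(p)+a^T(x-p)+\omega(t),\qquad\omega(\delta)\le\phi(p)-\min\phi,$$
together with $\omega(t)\ge t^2/(2+2t)$, give $\delta\le1/6$ and
$$\frac{t^2}{2+2t}\le d\le\delta t\le\frac t6 .$$
Thus $t\le1/2$, $d\le1/12$, and $t^2\le3d$. The left-hand side of (15) is at most
$$(2d+3t)\beta^{3/2}\le\frac{10}{\sqrt3}\sqrt d\,\beta^{3/2}\le6\sqrt d\,\beta^{3/2}.\qquad∎$$

The sets in (ii) need not be ellipsoids. For $\phi(z)=\sum_i(z_i-\ln z_i)$, each coordinate chord through $(1,\dots,1)$ joins two points with parallel tangent hyperplanes. If the set were an ellipsoid, its center would therefore be $(1,\dots,1)$. However, this point does not bisect the chords.

We can also identify the preconditioners that preserve the subsymmetry of separable spherical or elliptic constraints.

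**Corollary 3** *Let each $\Omega_i$ in (2) be an ellipsoid with nonempty interior. Then $\Omega$ is $M$-subsymmetric if and only if $M$ is block diagonal with blocks of orders $\ell_1,\dots,\ell_s$.*

*Proof* Sufficiency follows from Lemma 2 and Corollary 2(i).

For necessity, take a point at which exactly two constraints $i,j$ are active. Its tangent cone is $\{v:a^Tv\le0,\ \bar a^Tv\le0\}$, where $a$ and $\bar a$ are supported in the blocks $i$ and $j$. Lemmas 2 and 3(ii), applied in the scalar product defined by $M$, give $a^TM^{-1}\bar a\le0$. The directions of $a$ and $\bar a$ within their blocks are arbitrary, so the block $(i,j)$ of $M^{-1}$ vanishes. ∎

The remaining examples use a fixed scalar product.

**Example 1** *The Coulomb cone $\{(z,\zeta):\|z\|\le\mu\zeta\}$, $\mu>0$, is subsymmetric if and only if $\mu\le1$.*

Condition (i) of Theorem 2 is equivalent to $\mu\le1$, and (ii) is clear. To check (iii) for $\mu\le1$, take $h=\|z\|-\mu\zeta$ and a boundary point $p\ne0$. Then $Bp=Ba=0$ and $a^Tp=0$. For a tangent $v=\sigma p+v_\perp$ with $v_\perp\perp p$, differentiation gives $h'''[v]=-3\sigma v^TBv$. If the point (10) is feasible, then $a^Tx\le0$ gives $\theta\ge0$, and $p^Tx\ge0$ gives $\sigma\ge-1$. This proves (12).

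**Example 2** *The unit ball of the $\ell_r$-norm in $\mathbb R^n$, $n\ge2$, is subsymmetric if and only if $r\in\{2,\infty\}$ or $(r,n)=(1,2)$.*

Theorem 1 settles $r\in\{1,2,\infty\}$. For other $r$, the projection preserves coordinate planes, so it suffices to exclude $n=2$. If $r<2$, the boundary is smooth but not $C^2$. If $r>2$, its curvature has isolated zeros. Both contradict Corollary 1. Thus even the constraint $x_1^4+x_2^4\le1$ violates (3).

**Example 3** *The sets of symmetric matrices $\{X\succeq0\}$ and $\{0\preceq X\preceq I\}$ are subsymmetric for the trace scalar product.*

Heinävaara [11] proved that if $\chi$ is smooth, $\chi'''\ge0$, $X\succeq0$, and $U$ is symmetric, then $G(s)=\operatorname{tr}\chi(sX-U)$ satisfies $G'''\ge0$. By mollification, this holds in the sense of distributions for $\chi(s)=\max\{s,0\}^2$. For $t>0$, the squared distance of $X+tU$ from the first set is $t^2G(-1/t)$. Its third derivative is $t^{-4}G'''(-1/t)\ge0$, so (4) and Lemma 1 apply. The squared distance from the second set is the sum of two such terms, associated with $(X,U)$ and $(I-X,-U)$.

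## 9 Comments and conclusions

Lemma 2 and Theorem 2 characterize the subsymmetric feasible sets of the form (2). The condition is restrictive: it excludes obtuse corners, jumps of the curvature along a smooth boundary, and isolated zeros of the curvature in planar blocks. If it is required for every scalar product, it becomes the self-concordance inequality (16), and a bounded feasible set must be close to an ellipsoid uniformly in the dimension. As explained in Section 1, these are results on the geometry of (1) and its response to the load. They do not change the convergence rate of MPGP.

Two questions remain open. For a fixed scalar product and $n\ge3$, Theorems 1 and 2 do not cover general sets with curved edges, although Lemmas 1–4 apply to them. Example 3 shows that a complete classification would have to include the semidefinite cone. We also do not know the best constant in Theorem 4. By Corollary 2(ii), it is greater than one.
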